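# A Square-Root Barrier for Partially Supervised Naive Bayes Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we hold a set $P$ of positive documents and want to classify a mixed set $M$ without negative labels. Liu, Lee, Yu and Li showed that a constrained optimization problem does this with error $\epsilon$ from roughly $1/\epsilon$ documents. As that problem seemed difficult, they proposed a heuristic based on naive Bayes, EM and spy documents. We show that no efficient method can match the optimization problem, even when the words are exactly independent given the class. Assuming subexponential hardness of Module Learning With Errors, polynomial-time algorithms need $\epsilon^{-2+o(1)}$ mixed documents, however many positive documents they have. The exponent is tight. Labeled negatives or unlimited computation each reduce it to one. More strongly, a topic with $|M|^{0.49}$ documents can be hidden in $M$ so that exhaustive search retrieves nearly all of them, while no efficient algorithm can point to a single one. The vocabulary has only $|M|^{o(1)}$ words.

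## 1. Introduction

Examples of the documents that a user wants are often easy to collect. A representative sample of everything else is more expensive. *Partially supervised classification*, also called positive-unlabeled learning, replaces that sample with unlabeled documents.

Liu et al. (2002) proved that little information is lost in the replacement. Among the classifiers that accept all of $P$, one chooses a classifier that accepts as little of $M$ as possible. In the noiseless case, this needs about as many documents as supervised learning. The obstacle is computation. Their practical method, S-EM, therefore fits a naive Bayes model with the EM algorithm, extracts likely negatives with the help of spies, and restarts EM from them. A large family of two-step techniques follows this plan (Bekker & Davis, 2020).

Can some such technique use all the information in the data? The most favorable case is the one in which the naive Bayes assumption is true. With labels for both classes, learning then amounts to counting words. Without negative labels, one might hope that only a good initialization of EM is missing.

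In this paper, we show that the answer is no, under a standard assumption of lattice cryptography. Consider a collection in which a fraction $\mu$ of the documents belong to a hidden topic. Ignoring factors that depend on the vocabulary, exhaustive search needs about $1/\mu$ documents to find the topic. Efficient algorithms need about $1/\mu^2$. Equivalently, they need the topic to have about $\sqrt{|M|}$ members. This holds if the topic is the negative class, whatever the size of $P$. It also holds if the topic is the positive class, until $P$ is nearly large enough to list the topic's words.

The proof rests on two ideas:

- A noisy linear equation over a cyclotomic ring can be read as a document, with one word for each evaluation point. If the noise is zero, the words are independent draws from a hidden topic. If it is nonzero, a determinant bound shows that few of the words belong to the topic. We call documents of the second kind *decoys*.
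- Decoys violate the naive Bayes assumption, and they greatly outnumber the topic documents. However, after dilution with ordinary documents, they are statistically invisible in a sample of size $\mu^{-2+\delta}$. The topic documents remain visible. The resulting collection is therefore close in total variation to a true naive Bayes sample.

## 2. Related Work

Learning from positive and unlabeled examples was formalized by Denis (1998). The statistical bounds of Liu et al. (2002) were extended by Blanchard et al. (2010) and by Mansouri and Ben-David (2025). These bounds do not restrict running time. Efficient algorithms for two-class product models include those of Freund and Mansour (1999) and Denis et al. (2002). Our upper bounds use standard ideas from this literature and are included to show that our lower bound is tight.

That efficient learning can require extra data was shown by Decatur et al. (2000). Closest to our rates are the results of Diakonikolas et al. (2023a; 2023b). They prove a gap between $1/\epsilon$ and $1/\epsilon^2$ for halfspaces with random label noise, against statistical query algorithms and low-degree tests. Our bound is a reduction, so it covers all polynomial-time algorithms. It also requires both classes to be product distributions.

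Closest to our model is the planted biclique distribution of Feldman et al. (2017). This is a mixture of two product distributions, for which they prove statistical query lower bounds. Many statistical problems have also been shown hard by assuming the planted clique conjecture (Berthet & Rigollet, 2013; Brennan et al., 2018). That conjecture itself postulates a square-root threshold, whereas our assumption allows any polynomial number of samples. Moreover, reading the rows of a planted clique instance as documents gives at least $1/\mu$ features. This does not rule out a sample size of $1/\mu$ times a polynomial in the number of features.

Our topic model is also a planted dense subhypergraph problem. Such problems have been studied through particular algorithms (Bhaskara et al., 2010) and low-degree tests (Dhawan et al., 2023). Our hyperedges have growing size, so we do not settle the conjectures for fixed size.

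Lattice assumptions have given hardness results for Gaussian mixtures with a growing number of components (Bruna et al., 2021; Gupte et al., 2022), and for halfspaces with Massart or adversarial noise (Diakonikolas et al., 2022; Tiegel, 2023). We follow these works in converting noisy equations into learning examples. We know of no earlier such reduction to a mixture of two product distributions. Norm arguments like our Lemma 5 are familiar from the study of short invertible ring elements (Lyubashevsky & Seiler, 2018), and rescaling an equation to randomize its noise is folklore.

## 3. Theoretical Limits of Partially Supervised Classification

A document has $L$ *fields*. Each field holds one of $W\ge2$ words, and different fields use different words. The vocabulary thus has size $V=LW$.

A *naive Bayes model* consists of a prior $\nu=\Pr[Y=1]>0$ and class distributions $D_1$ and $D_0$, under each of which the fields are independent. The set $P$ contains $n_1$ documents from $D_1$. The set $M$ contains $n_2$ documents from
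$$D=\nu D_1+(1-\nu)D_0 .$$
All draws are independent. The *overlap* of the model is
$$\sum_x\min\{D_0(x),D_1(x)\}=\min_f\big(D_1[f=0]+D_0[f=1]\big).$$
The minimum is attained by a linear classifier of the word counts. All proofs are in the appendix.

### 3.1 What Can Be Achieved

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$ and let the overlap be at most $\epsilon$. Without knowing $\nu$, one can find a linear classifier of error at most $C\epsilon$, with probability at least $0.9$,*

*(a) in polynomial time, from $CV/\epsilon$ labeled documents of each class;*

*(b) in unlimited time, from $P$ and $M$ with $n_1,n_2\ge C(V/\epsilon)\ln(1/\epsilon)$;*

*(c) in polynomial time, from $P$ and $M$ with $n_1,n_2\ge C(LV+\ln(1/\epsilon))/\epsilon^2$.*

The question is whether (c) can be improved toward (b). A negative answer needs a computational assumption, since the search in (b) is efficient if P = NP.

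### 3.2 The Hardness Assumption

Let $L$ be a power of two and $q\equiv1\pmod{2L}$ a prime. Put
$$R=\mathbb Z[x]/(x^L+1),\qquad R_q=R/qR,\qquad r=\lfloor L/\log_2L\rfloor .$$
Choose a secret $s\in R_q^r$ uniformly. A *Module Learning With Errors* (Module-LWE) sample is
$$(a,\ \langle a,s\rangle+e)\in R_q^r\times R_q .$$
Here $a$ is uniform, and the coefficients of $e$ are independent integers, equal to $z$ with probability proportional to $\exp(-\pi z^2/L^2)$. Each sample uses a fresh $a$ and $e$ and the same $s$.

**Assumption.** *For every sequence of such primes with $q=L^{O(1)}$, circuits of size $2^{O(L\log L)}$ distinguish a list of Module-LWE samples from a list of uniform samples with advantage $o(1)$.*

This module version (Brakerski et al., 2012) of the problem of Regev (2009) is supported by reductions from worst-case problems on module lattices (Langlois & Stehlé, 2015). Its dimension is $N=rL$, and the best known attacks take time $2^{\Omega(N)}$. We only assume security against circuits of size $2^{O(\sqrt N\log^{3/2}N)}$.

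### 3.3 What Cannot Be Achieved

The hard models are simple. In each field $j$, independently choose a uniformly random set $S_j$ of $W/q$ *topic words*. The *background* distribution $U$ is uniform on all documents. The *topic* distribution $T$ is uniform on $S_1\times\dots\times S_L$. Mixed documents come from
$$D=(1-\mu)U+\mu T. \tag{1}$$
We call this the *topic model*. Either class may be the positive one, and the overlap is $q^{-L}$. The algorithm knows $L,W,q$ and $\mu$, but not the sets $S_j$. Probabilities include the choice of these sets, and limits are taken as $\mu\to0$. An algorithm is *efficient* if it runs in randomized time polynomial in $1/\mu$.

**Theorem 2** *Suppose that the Assumption holds, and fix $0<\delta<1$. For every sufficiently small $\mu$ there are parameters $L,W,q$ and an integer $t$, with*
$$L=o(\log(1/\mu)),\qquad V=\mu^{-o(1)},\qquad q^{-L}\le\mu^3,\qquad t=V^{1-o(1)},$$
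*for which the following holds. Let an efficient algorithm receive a mixed set $M$ of size $n_2=O(\mu^{-2+\delta})$, and as many labeled background documents as it wants.*

*(a) Suppose that it also receives $t$ labeled topic documents, and outputs a list of $O(\mu^{-1+\delta})$ documents of $M$. The probability that the list contains any topic document is $o(1)$.*

*(b) Without labeled topic documents, it distinguishes $M$ from $n_2$ background documents with advantage $o(1)$.*

A random list of $1/\mu$ documents contains a topic document with constant probability. Part (a) thus says that efficient algorithms do little better than reading at random. The next result shows that the bounds on $n_2$ and $t$ are also essentially tight, and that the difficulty is computational.

**Theorem 3** *Consider a topic model with $q^{-L}\le\mu^3$ and $\mu\le1/2$. For an absolute constant $C$, each of the following holds with probability at least $0.9$.*

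*(a) Let $2\mu^2\le\eta<1$. From $CV/(\eta^2\mu)$ mixed documents, exhaustive search finds a classifier with F score at least $1-\eta$ on the topic.*

*(b) From $CW^2\ln V/\mu^2$ mixed documents, or from $CW\ln V$ labeled topic documents, counting words recovers every $S_j$.*

Here the F score is the harmonic mean of precision and recall.

## 4. The Proposed Reduction

This section describes how an algorithm that finds topic documents is used to attack Module-LWE.

### 4.1 Parameters

Let $L$ be the largest power of two for which $A=L^{3L}$ is at most $\mu^{-\delta/6}$. Since $(2L)^{6L}\le A^4$,
$$\mu^{-\delta/24}<A\le\mu^{-\delta/6}. \tag{2}$$
Let $g=\lceil72/\delta\rceil$, and let $q$ be the least prime congruent to $1$ modulo $L^{3g}$. The least prime congruent to $1$ modulo $m$ is $m^{O(1)}$ (Linnik, 1944), so $q=L^{O(1)}$. We also have $q\equiv1\pmod{2L}$ and
$$q^L>A^g\ge\mu^{-3}. \tag{3}$$

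Put $t=q^{r-g}$. Each field has $q^{r+1}$ *coded words*, named by the vectors of $\mathbb F_q^{r+1}$, and $qt$ *plain words*. We fix a set $K$ of $t$ plain words in each field. These will supply the labeled topic documents. Thus $W=q^{r+1}+qt$, and the fraction of plain words is
$$\phi=qt/W\le q^{-g}.$$
We have $\ln(1/\mu)=\Theta(L\log L)$, $\ln V=\Theta(L)$ and $V/t=L^{O(1)}$. These give the sizes claimed in Theorem 2.

### 4.2 Step 1: Turning an Equation into a Document

The polynomial $x^L+1$ has distinct roots $\zeta_1,\dots,\zeta_L$ in $\mathbb F_q$. Evaluation at these roots is a ring isomorphism from $R_q$ to $\mathbb F_q^L$. A secret $s$ defines
$$H_j=\{(v,w)\in\mathbb F_q^r\times\mathbb F_q: w=\langle v,s(\zeta_j)\rangle\},\qquad S_j=H_j\cup K .$$
Then $|S_j|=q^r+t=W/q$. Write $T_s$ for the topic distribution with these sets. The procedure in Figure 1 does not need to know $s$.

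> **Encode**$(a,b)$
> 1. Draw $u\in R$ with coefficients uniform in $\{-L^2,\dots,L^2\}$. Set $b'=b+u$.
> 2. Fill each field $j$ independently. With probability $\phi$, use a uniform word of $K$. Otherwise draw $c_j$ uniformly from $\mathbb F_q\setminus\{0\}$ and use the coded word $c_j\cdot(a(\zeta_j),b'(\zeta_j))$.

*Figure 1.* Encoding one sample.

If the coefficients of $e$ are at most $L^2$ in absolute value, then $u$ cancels $e$ with probability exactly
$$\alpha=(2L^2+1)^{-L}\ge1/A .$$
In that case the output is a topic document. Otherwise it is a decoy.

### 4.3 Step 2: Building the Document Sets

We dilute the encoded documents until the topic has weight $\mu$. Put $p=\mu/\alpha$, so that $p\le\mu A\le1/2$ for small $\mu$.

> **Build**
> 1. Generate each document of $M$ independently. With probability $p$, encode a fresh sample and privately *flag* the document. Otherwise draw it from $U$.
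> 2. Draw the labeled background documents from $U$.
> 3. For each field, draw $t$ independent uniform indices from $\{1,\dots,W/q\}$. Rename the distinct indices, in order of appearance, as the first, second, … words of $K$. Use this sequence to fill that field in the $t$ labeled topic documents.
> 4. For each field, apply one uniformly random permutation of its words to all the documents.

*Figure 2.* Building the input of the learner.

The flags work like spies, except that they test the learner. If the samples are Module-LWE samples, a learner that finds topic documents finds flagged documents. If the samples are uniform, the flags are nearly unpredictable.

## 5. Consequences for Classification Techniques

### 5.1 Evaluation Measures

Besides error, precision and F score, we consider the likelihood that EM seeks to increase. For a naive Bayes model $\theta$ with positive class $D_1^\theta$ and mixture $D^\theta$, define
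$$\mathrm{gain}(\theta)=\sum_{x\in P}\ln\frac{D_1^\theta(x)}{U(x)}+\sum_{x\in M}\ln\frac{D^\theta(x)}{U(x)} .$$
This compares $\theta$ with the model in which every document is background.

### 5.2 Results

Classifiers may have any form, provided that they can be evaluated efficiently.

**Corollary 4** *Under the hypotheses of Theorem 2, the following hold.*

*(a) Any subset of $M$ that an efficient algorithm retrieves has expected precision $o(1)$ for the topic, where the empty set has precision zero. Any classifier that it outputs has F score $o(1)$ on the topic and error at least $(1-o(1))\mu$, with probability $1-o(1)$. This is so even if it has $t$ labeled topic documents and may adaptively ask for the labels of $O(\mu^{-1+\delta})$ documents of $M$.*

*(b) No algorithm running in time polynomial in $V$ and $1/\epsilon$ attains the guarantee of Theorem 1 with $n_2\le V^{O(1)}\epsilon^{-2+\delta}$, whatever $n_1$ is.*

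*(c) Let the topic be the negative class, and let $\mu n_2\to\infty$. With probability $1-o(1)$, the true model has gain at least $\mu n_2$, while a model computed efficiently from $P$ and $M$ has gain at most $O(V\ln(1/\mu))=\mu^{-o(1)}$.*

| Data | Unlimited time | Polynomial time |
|---|---|---|
| Positive and negative | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Positive and mixed | $\epsilon^{-1}$ | $\epsilon^{-2}$, and no smaller exponent |

*Table 1.* Documents sufficient for error $O(\epsilon)$, up to logarithms and factors polynomial in $V$.

When the topic is the negative class, part (a) says that the "reliable negatives" of any efficient two-step technique are almost all positive. Part (c) says that no efficient scheme for restarting EM comes close to the maximum likelihood.

Liu et al. (2002) use the multinomial formulas for naive Bayes. On our documents, their smoothed estimate of a word's probability is exactly $1/L$ times the smoothed estimate within its field. This factor cancels from the posterior. Their EM iterations therefore fit the correct family of class distributions here, and the failure is not caused by dependence among words.

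## 6. Conclusions

We have determined the exponent of the number of mixed documents needed for efficient partially supervised naive Bayes classification, assuming the hardness of Module-LWE. Negative labels are statistically almost unnecessary, but an efficient learner without them can need quadratically more data.

Our hard models have a separate word distribution for each field, and their alphabets grow. We have not proved the same bound when all words of a document are identically distributed, or when the features are independent bits.

## 7. Appendix

We first prove the lower bound. We use the parameters of Section 4.1, with $\mu$ sufficiently small.

The probability that some noise coefficient in $n_2=2^{O(L\log L)}$ samples exceeds $L^2$ in absolute value is at most $n_2Le^{-\Omega(L^2)}=o(1)$. We may therefore condition every noise coefficient to lie in $[-L^2,L^2]$. This preserves independence and changes every probability by $o(1)$.

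**Lemma 5** *Let $h\in R$ be nonzero, with coefficients at most $2L^2$ in absolute value. If $h(\zeta_j)=0$ in $\mathbb F_q$ for exactly $z$ indices $j$, then $q^z\le(2L^{5/2})^L$.*

**Proof.** Consider the $L\times L$ integer matrix of multiplication by $h$ on $R$. Since $x^L+1$ is irreducible over the rationals, its determinant is nonzero. Each column is a signed rearrangement of the coefficients of $h$, and so has length at most $2L^{5/2}$. By Hadamard's inequality, the determinant has absolute value at most $(2L^{5/2})^L$.

Modulo $q$, the matrix is similar to the diagonal matrix with entries $h(\zeta_j)$, and so has rank $L-z$. Hence $z$ diagonal entries of its Smith normal form are divisible by $q$, and $q^z$ divides the determinant. □

Give each coded word weight $1$, each word of $K$ weight $q$, and every other plain word weight $0$. Let $\Lambda(x)$ be the product of the weights of the words of $x$. Then $\Lambda U$ is a probability distribution. Under it, each field independently holds a uniform word of $K$ with probability $\phi$, and a uniform coded word otherwise. For $0\le k\le g$,
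$$E_U[\Lambda^{k+1}]=(1-\phi+\phi q^k)^L\le2^L. \tag{4}$$

**Lemma 6** *On a uniform sample, the output of Encode has distribution $\Lambda U$. On a Module-LWE sample with any fixed secret $s$, it has distribution $\alpha T_s+(1-\alpha)Z_s$, where $Z_s$ is a distribution satisfying*
$$Z_s(x)\le A\,\Lambda(x)\,U(x)\quad\text{for all }x.$$

**Proof.** For a uniform sample, the vectors $(a(\zeta_j),b'(\zeta_j))$ are independent and uniform. They remain so after multiplication by nonzero scalars. This proves the first claim.

For a Module-LWE sample, condition on $h=e+u$, which is independent of $a$. The coded word for field $j$ is
$$\big(v_j,\ \langle v_j,s(\zeta_j)\rangle+c_jh(\zeta_j)\big),\qquad v_j=c_j\,a(\zeta_j).$$
The pairs $(v_j,c_j)$ are independent across fields, and $v_j$ is uniform and independent of $c_j$. So the coded words are independent. The $j$th is uniform on $H_j$ if $h(\zeta_j)=0$, and uniform on the complement of $H_j$ in $\mathbb F_q^{r+1}$ otherwise.

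The event $h=0$ has probability $\alpha$. On this event, the output has distribution $T_s$, because $|K|/|S_j|=\phi$.

If $h\ne0$, let $z$ be as in Lemma 5. The density of the output with respect to $U$ is at most
$$\Lambda\,q^z\Big(\frac q{q-1}\Big)^L\le2\Lambda\,(2L^{5/2})^L\le A\Lambda ,$$
using $q-1\ge2L$ and $L\ge8$. Averaging over nonzero $h$ gives $Z_s$. □

**Lemma 7** *Run Build on Module-LWE samples. The joint distribution of its documents and the permuted sets $S_1,\dots,S_L$ is within total variation distance $o(1)$ of that in the topic model.*

**Proof.** Fix $s$, and consider the documents before step 4. By Lemma 6, the mixed documents are independent with distribution
$$D'=(1-p)U+\mu T_s+(p-\mu)Z_s .$$
Let $D=(1-\mu)U+\mu T_s$. Then $D'-D=(p-\mu)(Z_s-U)$ and $D\ge U/2$. By Lemma 6 and (4),
$$\chi^2(D'\|D)=\sum_x\frac{(D'(x)-D(x))^2}{D(x)}\le2p^2E_U[(Z_s/U)^2]\le2^{L+1}p^2A^2\le\mu^2A^5 .$$
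Relative entropy is at most $\chi^2$ and adds over independent draws. By Pinsker's inequality and (2), replacing all $n_2$ draws from $D'$ by draws from $D$ changes their distribution in total variation by at most
$$\sqrt{n_2\mu^2A^5}=O(\mu^{\delta/12}).$$

After this replacement, we claim that the distribution is exactly that of the topic model. Start with $t$ genuine draws from $T_s$. In field $j$, choose a permutation $\tau_j$ that preserves $S_j$ and sends the distinct words drawn, in order of appearance, to the first words of $K$. Let it depend only on these draws.

Applying the $\tau_j$ turns the genuine draws into the documents of step 3. It also preserves $U$ and $D$, so the remaining documents keep their distribution and stay independent of these draws. If $\pi_j$ is the permutation of step 4, then $\pi_j\tau_j$ is uniform and independent of all the original documents. The result is therefore distributed as a genuine sample with uniformly permuted words. This is the topic model. □

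**Proof.** (Theorem 2) For (a), let the algorithm output at most $\ell=O(\mu^{-1+\delta})$ documents. Let $\beta$ be the probability that its list contains a topic document. Our distinguisher runs Build and then the algorithm, and accepts if the list contains a flagged document.

By (2), every polynomial in $1/\mu$ is $2^{O(L\log L)}$. So the distinguisher can be implemented by a circuit of that size, with the numerical parameters built in and its random choices approximated to total error $o(1)$. By averaging, its random bits can be fixed without reducing its advantage.

Suppose first that the samples are Module-LWE samples. By Lemma 7, with probability at least $\beta-o(1)$ the list contains a document all of whose words are topic words. An unflagged document has this property with probability $q^{-L}$. By (3), the probability that any unflagged document of $M$ has it is at most $n_2\mu^3=o(1)$. Hence the distinguisher accepts with probability at least $\beta-o(1)$.

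Suppose next that the samples are uniform. Condition on all the unpermuted documents, the permutations and the algorithm's random bits. This fixes the list. By Lemma 6, a document $x$ of $M$ is flagged with conditional probability
$$\frac{p\Lambda(x)}{1-p+p\Lambda(x)}\le2p\Lambda(x).$$
The probability that the list contains a flagged document with $\Lambda\le A$ is thus at most
$$2\ell pA=O(\mu^\delta A^2)=O(\mu^{2\delta/3}).$$
By (3) and (4), the probability that $M$ contains any flagged document with $\Lambda>A$ is at most
$$n_2\,p\,E_U[\Lambda^{g+1}]/A^g\le n_2\,p\,2^L\mu^3=o(1).$$
So the distinguisher accepts with probability $o(1)$. The Assumption now gives $\beta=o(1)$.

For (b), run Build without step 3 and apply the proposed test. On Module-LWE samples, its input is within $o(1)$ of the topic model by Lemma 7. On uniform samples, the unpermuted mixed documents have distribution $(1-p)U+p\Lambda U$. By (4), its $\chi^2$ divergence from $U$ is at most $p^22^L$. Since $n_2p^22^L=o(1)$ and the permutations preserve $U$, the input is within $o(1)$ of a pure background sample. The Assumption therefore bounds the advantage of the test by $o(1)$. □

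**Proof.** (Corollary 4) (a) Simulate the label requests by always answering "background". The requests form a list to which Theorem 2(a) applies, so all the answers are correct with probability $1-o(1)$. We may thus ignore the requests.

Given a retrieved subset, output one of its members uniformly at random. The probability of obtaining a topic document is the expected precision, which must therefore be $o(1)$.

Given a classifier, let $\gamma$ be the probability that it calls a mixed document a topic document. Let $\gamma_+$ be the probability that it does so correctly. Its F score is $2\gamma_+/(\gamma+\mu)$. If this is at least a constant $\eta>0$, then $\gamma\ge\eta\mu/2$ and $\gamma_+/\gamma\ge\eta/2$.

Add $\lceil1/\mu\rceil$ fresh documents to $M$, and output the first of them that the classifier assigns to the topic. This yields a topic document with probability at least $(\eta/2)(1-e^{-\eta/2})$. The enlarged set still has size $O(\mu^{-2+\delta})$. So by Theorem 2(a), the F score reaches $\eta$ only with probability $o(1)$.

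The error of the classifier is $\mu+\gamma-2\gamma_+$. If it is at most $(1-\eta)\mu$, then $\gamma_+\ge\eta\mu$ and $\gamma\le2\mu$, so the F score is at least $2\eta/3$. This too has probability $o(1)$.

(b) Suppose that such an algorithm has error at most $C\epsilon$. Take $\mu=2C\epsilon$, use Theorem 2 with $\delta/2$, and make the topic the negative class. For small $\epsilon$, the overlap is at most $\mu^3\le\epsilon$, and $V^{O(1)}\epsilon^{-2+\delta}\le\mu^{-2+\delta/2}$. The algorithm then has error at most $\mu/2$ with probability $0.9$, contradicting (a).

(c) With probability $1-o(1)$, there are at least $\mu n_2/2$ topic documents in $M$. In the gain of the true model, each contributes at least $\ln(\mu q^L)\ge2\ln(1/\mu)$. Every other document of $M$ contributes at least $-2\mu$, and $P$ contributes zero. This proves the first claim.

Now suppose that all documents are drawn from $U$. A model is described by $2L+1$ probability vectors with $2V+2$ entries in all. Put $G=(n_1+n_2)(L+1)W$. Round each entry up to a multiple of $1/G$ and renormalize each vector. No entry shrinks by a factor greater than $1+W/G$, so the gain falls by at most $1$.

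There are at most $(G+1)^{2V+2}$ rounded models, and each has $E[e^{\mathrm{gain}}]=1$. By Markov's inequality and a union bound, with probability $1-o(1)$ every model has gain at most
$$1+(2V+3)\ln(G+1)=O(V\ln(1/\mu)).$$
An efficient algorithm that exceeded this bound by $1$ in the topic model, with probability not tending to zero, would give a test contradicting Theorem 2(b). □

It remains to prove the upper bounds. Comparing two weighted product distributions gives a linear classifier, on taking logarithms and replacing $\ln0$ by a sufficiently negative number. Let $f^*$ be a linear classifier with $D_1[f^*=0]+D_0[f^*=1]\le\epsilon$.

**Proof.** (Theorem 1) (a) Write $H^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. This quantity is subadditive over products, and $Q[B]\le2Q'[B]+2H^2(Q,Q')$ for every event $B$. The empirical distribution $\hat Q$ of $n$ draws from a distribution $Q$ on $W$ points satisfies
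$$E\,H^2(\hat Q,Q)\le E\,\chi^2(\hat Q\|Q)\le W/n.$$

Let $\hat D_y$ be the product of the empirical field distributions of class $y$. By Markov's inequality, $H^2(\hat D_0,D_0)+H^2(\hat D_1,D_1)\le\epsilon$ with probability $0.9$. Choose $f$ to minimize $\hat D_1[f=0]+\hat D_0[f=1]$. Comparison with $f^*$ shows that the minimum is at most $4\epsilon$. Hence $D_1[f=0]+D_0[f=1]\le10\epsilon$, and this bounds the error.

(b) This is the argument of Liu et al. (2002), with some slack in the constraint. We use a bound of Haussler (1992), in the form of their Corollary 5. Consider a class of events of VC-dimension $d$, and a sample of size at least a large constant times $(d/\epsilon)\ln(1/\epsilon)$. With probability $0.99$, the probability and the frequency of every event are each at most three times the other plus $\epsilon$.

Apply this on $P$ to the events $\{f=0\}$, and on $M$ to the events $\{f=0,Y=1\}$ and $\{f=1,Y=0\}$. Here $f$ ranges over linear classifiers, so $d\le V+1$.

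Choose $f$ to minimize $\Pr_M[f=1]$ subject to $\Pr_P[f=0]\le4\epsilon$. The classifier $f^*$ is feasible. The chosen $f$ has $D_1[f=0]\le13\epsilon$, and hence $\Pr_M[f=0,Y=1]\le40\epsilon$. By minimality,
$$\Pr_M[f=1,Y=0]\le\Pr_M[f^*=1,Y=0]+\Pr_M[f=0,Y=1]\le44\epsilon .$$
So $\Pr[f=1,Y=0]\le133\epsilon$, and the error is at most $146\epsilon$.

(c) We subtract word frequencies as in Denis et al. (2002), trying each value of the prior on a grid. Write $D_{y,j}$ and $m_j$ for the distributions of field $j$ under $D_y$ and $D$. Estimate $D_{1,j}$ and $m_j$ from half of each sample. An empirical distribution from $n$ draws has expected $\ell_1$ error at most $\sqrt{W/n}$. So with probability $0.95$,
$$\sum_j\big(\|\hat D_{1,j}-D_{1,j}\|_1+\|\hat m_j-m_j\|_1\big)\le\epsilon .$$

For each multiple $a$ of $\epsilon/L$ in $[0,1)$, use linear programming to find distributions $\hat D_{0,j}$ that minimize
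$$\|(1-a)\hat D_{0,j}+a\hat D_{1,j}-\hat m_j\|_1 .$$
Form the products $\hat D_0$ and $\hat D_1$. Let $f_a$ be the linear classifier that compares $\hat D_1$ with $(1-a)\hat D_0$.

Some $a$ satisfies $|a-\nu|\le\epsilon/L$. For this $a$, the true distributions $D_{0,j}$ have residuals summing to at most $3\epsilon$. Hence $(1-a)\sum_j\|\hat D_{0,j}-D_{0,j}\|_1\le6\epsilon$, and
$$\|\hat D_1-D_1\|_1+\|(1-a)\hat D_0-(1-\nu)D_0\|_1\le8\epsilon .$$
Define $\lambda(f)=D_1[f=0]+(1-\nu)D_0[f=1]$, which is at least the error of $f$. Since $f_a$ minimizes the estimated version of $\lambda$, we get $\lambda(f_a)\le\lambda(f^*)+16\epsilon\le17\epsilon$.

To select a classifier, use
$$J(f)=D[f=1]+2D_1[f=0]=\nu+(1-\nu)D_0[f=1]+(2-\nu)D_1[f=0].$$
Thus $\lambda(f)\le J(f)-\nu\le2\lambda(f)$. By Hoeffding's inequality, with probability $0.95$ the unused halves of $P$ and $M$ estimate $J$ within $\epsilon$ for all candidates. The candidate with the least estimate has error at most $36\epsilon$. □

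**Proof.** (Theorem 3) (a) Call $B_1\times\dots\times B_L$ a *box* if each $B_j$ consists of $W/q$ words of field $j$. There are at most $2^V$ boxes, and each has background probability $q^{-L}\le\mu^3$. Choose a box that contains the most documents of $M$.

The true box has probability at least $\mu$ under (1). A box $B$ with $T[B]<1-\eta$ has probability at most $(1-\eta)\mu+\mu^3\le(1-\eta/2)\mu$. By Chernoff bounds, the count of any one of these boxes falls on the wrong side of $(1-\eta/4)\mu n_2$ with probability at most $\exp(-\eta^2\mu n_2/48)$. A union bound shows that the chosen box has recall at least $1-\eta$ with probability $0.9$. Its F score is then at least $2(1-\eta)/(2-\eta+\mu^2)\ge1-\eta$.

(b) Under (1), a topic word is more probable than a non-topic word by $\mu q/W\ge2\mu/W$. By Hoeffding's inequality, all $V$ frequencies are within less than $\mu/W$ of their means, except with probability $2V\exp(-2n_2\mu^2/W^2)$. The $W/q$ most frequent words of field $j$ then form $S_j$.

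Finally, $n$ labeled topic documents contain only topic words, and they miss some topic word with probability at most $Ve^{-nq/W}$. This is at most $0.1$ for $n\ge CW\ln V$. □
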